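# Exact Stability Thresholds for Mask-Aware Aggregation in Asynchronous Model-Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGMR (Ma et al., 2025) trains nested sub-models asynchronously. Its server buffers client models, discounts the stale ones, and normalizes the weights separately on each coordinate. Buffering and mask-aware averaging are each stable on strongly convex problems, and we ask whether their combination is. With $M\ge2$ sub-model sizes, condition number $\kappa$ and one local step, put $q=(\kappa-1)/(\kappa+1)$. The exact threshold is
$$q^2(1+q^2)^{M-1}=1.$$
Below it, one step size is stable under every schedule with bounded delays. Above it, a single quadratic instance whose clients share a minimizer diverges for every step size in the usual range. Small steps have the lower threshold $q^2M=1$. If the staleness weights differ by at most a factor $\omega$, the sharp small-step condition for periodic schedules, uniformly in $M$, is $(\sqrt\kappa-1)(\sqrt\omega-1)<2$. Divergence already occurs with three clients and staleness at most one.

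## 1. Introduction

Model-heterogeneous federated learning (MHFL) gives smaller sub-models to clients with fewer resources. FedGMR enlarges these sub-models during training, which makes clients finish at different times. It therefore uses the aggregation rule BuffMaskFedAvg. The server keeps each client's latest model and averages each coordinate over the clients that hold it, with smaller weights on older models.

Ma et al. prove their convergence bound in the synchronous setting. They describe asynchrony as a perturbation of that bound and explicitly stop short of an asynchronous theorem. However, one effect of asynchrony survives as the step size tends to zero: **different coordinates can end up following different clients.** The averaged update then need not descend any objective. This leads to the question:

*For which problems can buffered mask-aware aggregation be stabilized by tuning the step size?*

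**Contributions.**

- We find the exact critical condition number for the best step size. For FedGMR's five density levels and one local step, it is about $3.65$.
- We show that $(\frac14+o(1))\kappa\ln M$ local steps are necessary and sufficient for worst-case stability.
- We find the exact small-step threshold, and the sharp amount of staleness discounting that periodic schedules tolerate uniformly in $M$.
- We give explicit divergent examples, one with staleness at most one and one in which all clients have the same objective.

## 2. Related Works

**Sub-model training.** Coordinate-wise averaging of nested sub-models appears in HeteroFL (Diao et al., 2021) and FjORD (Horváth et al., 2021). Zhou et al. (2023) and Ma et al. (2025) analyze synchronous rounds with bounded gradients. Zhang et al. (2024) analyze a different asynchronous rule, also with bounded gradients. Polynomial staleness weights are used in FedAsync (Xie et al., 2019).

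**Delay-tolerant averaging.** Mishchenko et al. (2020) show that averaging stale full models converges with a delay-independent step size. The closest result to ours is that of Grishchenko et al. (2021). They sparsify that method by sampling coordinates independently over time, and prove that $q^2<p_{\min}/p_{\max}$ suffices, where the $p$'s are sampling probabilities. Wu et al. (2023) treat uniformly sampled blocks. These methods do not normalize weights over coverage sets. Maximum-norm arguments for asynchronous iterations go back to Chazan and Miranker (1969), and Theorem 5.5(a) is an application of that idea.

**Distorted update directions.** Unequal client weighting can change the objective being minimized (Wang et al., 2020), and multiple local steps can make the update field non-conservative (Charles and Rush, 2022). Our instability needs only one local step. The condition $(\sqrt\kappa-1)(\sqrt\omega-1)<2$ is classical for the positivity of a symmetrized product of two positive definite matrices (Strang, 1962). What we add is its role in aggregation and schedules that attain it.

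**Summary.** Earlier work gives sufficient conditions for related rules. We know of no previous stability threshold or divergence result for BuffMaskFedAvg.

## 3. Preliminary: Nested Sub-models

**Sub-model representation.** The model $W\in\mathbb R^N$ is split into blocks $W^{(1)},\dots,W^{(M)}$, with $M\ge2$. The projection $P_n$ zeroes all blocks after the $n$th. Client $i\in\{1,\dots,C\}$ has a level $\ell_i$ and trains $P_{\ell_i}W$. The coverage set of block $n$ is $C^{(n)}=\{i:\ell_i\ge n\}$. At least one client is *full*, meaning $\ell_i=M$. Masks are fixed, as they are between two mask changes in FedGMR.

**Local objective and updates.** Client $i$ has objective $F_i$ and masked gradient $g_i(W)=P_{\ell_i}\nabla F_i(P_{\ell_i}W)$. Starting from $P_{\ell_i}W$, it takes $\mathcal T$ steps $w\leftarrow w-\gamma g_i(w)$ and returns the result $U_i(W)$.

An *instance* specifies the blocks, clients, levels and objectives. In a *quadratic instance*, $F_i(W)=\frac12W^\top H_iW$, so every client and every sub-model is minimized at zero.

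## 4. Buffered Mask-Aware Aggregation

### 4.1 Workflow

In round $k$, the buffer holds the model that client $i$ trained from version $W_{r_i(k)}$. The maps $r_i:\mathbb Z\to\mathbb Z$ form the *schedule*. It is *periodic* if $r_i(k+D)=r_i(k)+D$ for some period $D$. We set $W_k=W_0$ for $k\le0$. For $k\ge0$,
$$
W_{k+1}^{(n)}=\sum_{i\in C^{(n)}}\beta^{(n)}_{i,k}\,U_i(W_{r_i(k)})^{(n)},\qquad
\beta^{(n)}_{i,k}=\frac{s(k-r_i(k))}{\sum_{j\in C^{(n)}}s(k-r_j(k))}. \tag{1}
$$
The staleness weight is
$$s(t)=\max\{(1+t)^{-\alpha},1/\omega\},\qquad \alpha>0,\quad 1\le\omega\le\infty.$$
FedGMR's rule is $\omega=\infty$, and $\omega=1$ removes the discounting. All results hold for every $\alpha>0$.

### 4.2 Effective weights

Equation (1) defines a *backward walk* for block $n$. From time $k+1$, the walk picks client $i$ with probability $\beta^{(n)}_{i,k}$ and moves to time $r_i(k)$.

For a periodic schedule, let $a_{i,n}$ be the long-run expected number of times it picks $i$ per period traversed. Let $A_i$ multiply block $n$ by $a_{i,n}$. For small $\gamma$, one period moves the model by about $-\gamma\mathcal T\sum_iA_ig_i(W)$, as Appendices B and D make precise.

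When $\omega=1$, all clients covering a block have the same effective weight. The motion is then preconditioned gradient descent on $\sum_iF_i(P_{\ell_i}W)$. When $\omega>1$, the ratio $a_{i,n}/a_{j,n}$ can depend on the block.

## 5. Stability Analysis

**Assumption 5.1** (*Curvature*). Each $F_i$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$ and $q=(\kappa-1)/(\kappa+1)$.

**Assumption 5.2** (*Schedule*). Each $r_i$ is nondecreasing, and $0\le k-r_i(k)\le\tau$ for some finite $\tau$. Clients run one job at a time: if $r$ is a value of $r_i$, then $r_i(r-1)$ is the preceding value.

We call (1) *stable* if there are $B<\infty$ and $\rho<1$ such that, for all $W_0$, $W^*$ and $k\ge0$,
$$
\|W_k-W^*\|\le B\Big(\rho^k\|W_0-W^*\|+\max_i\|g_i(W^*)\|\Big). \tag{2}
$$
Stable iterates are bounded, and they converge linearly when all masked gradients vanish at a common point. We say that (1) *diverges* if $\limsup_k\|W_k\|^{1/k}>1$ for every $W_0$ outside a proper linear subspace.

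**Proof sketch.** The positive results use norms adapted to the masks or to the effective weights. For the negative results, we first show that (1) can approximate a register in which each upload overwrites the blocks it covers. A suitable sequence of overwrites expands the model even though every local update contracts it. For small steps, we instead construct schedules with prescribed effective weights.

Let $q_M\in(0,1)$ be the root of $q_M^2(1+q_M^2)^{M-1}=1$.

**Theorem 5.3.** Let $\omega=\infty$ and $\mathcal T=1$. Under Assumptions 5.1 and 5.2:

(a) If $q<q_M$, then $\gamma=2/(L+\mu)$ is stable for every instance and schedule.

(b) If $q>q_M$, there are one quadratic instance and one periodic schedule on which (1) diverges for every $\gamma\in(0,2/L]$.

**Interpretation.** The instance in (b) has no gradient noise, no disagreement about the minimizer and no loss from pruning. Steps above $2/L$ do not help in the worst case, since local training itself can then diverge. Taking more local steps does help.

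**Corollary 5.4.** Let $\omega=\infty$ and $\kappa>2$. Let $\mathcal T^*$ be the least $\mathcal T$ for which some $\gamma\in(0,2/L]$ is stable for every instance and schedule. Then
$$
\frac{\ln\frac{1+q_M}{2q_M}}{-\ln(1-2/\kappa)}\le\mathcal T^*\le1+\frac{\ln(1/q_M)}{\ln(1/q)}.
$$
In particular, $\mathcal T^*=(\frac14+o(1))\kappa\ln M$ as $\kappa,M\to\infty$.

For small steps, define
$$
\chi(M,\omega)=\min_{1\le j<M}\frac{j+(M-j)/\omega}{\sqrt{M\,\big(j+(M-j)/\omega^2\big)}}.
$$

**Theorem 5.5.** Fix any $\mathcal T$ and $\omega$. Under Assumptions 5.1 and 5.2:

(a) If $q<1/\sqrt M$, all sufficiently small $\gamma$ are stable for every instance and schedule.

(b) If $\omega<\infty$ and $(\sqrt\kappa-1)(\sqrt\omega-1)<2$, then for each instance and periodic schedule, all sufficiently small $\gamma$ are stable.

(c) If $q>\chi(M,\omega)$, some quadratic instance and periodic schedule diverge for all sufficiently small $\gamma$.

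**Interpretation.** Since $\chi(M,\infty)=1/\sqrt M$, parts (a) and (c) give the exact small-step threshold for FedGMR's rule. The critical condition numbers are:

| Number of sizes $M$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Best step size, $\mathcal T=1$ | 8.35 | 5.30 | 4.22 | 3.65 |
| Small step sizes | 5.83 | 3.73 | 3.00 | 2.62 |

Between the two rows, lowering the step size can turn a convergent run into a divergent one.

The condition in (b) is equivalent to $q<2\sqrt\omega/(1+\omega)$. This value equals $\chi(M,\omega)$ when $M/(1+\omega)$ is an integer, and it is the limit of $\chi(M,\omega)$ as $M\to\infty$. So (b) is the best condition that does not involve $M$. It also applies to FedGMR's unclipped weights, with $\omega=(1+\tau)^\alpha$. For large $\kappa$, it allows $\alpha\ln(1+\tau)$ up to about $4/\sqrt\kappa$.

At $\omega=1$, part (b) covers every $\kappa$, whereas $\chi(M,\omega)<1$ for every $\omega>1$. Under periodic schedules, small-step divergence is therefore caused by the staleness weights.

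## 6. Examples

The first two examples use the following test (Lemma B.3). A quadratic instance with a periodic schedule diverges for all small $\gamma$ if
$$G=\sum_iA_iP_{\ell_i}H_iP_{\ell_i}$$
has negative determinant. Rescaling rows by positive numbers does not change this sign.

### 6.1 Three clients with staleness at most one

Let $N=M=2$ and $\omega>1$. Clients 1 and 2 are full, and client 3 has level 1. Client 1 reports every round and the others report every second round:
$$r_1(k)=k,\qquad r_2(k)=r_3(k)=2\lfloor k/2\rfloor.$$

Put $s=s(1)<1$. From time $2t+2$, the walk gives weight $1$ to client 1 and weight $s$ to each other covering client. If it picks client 1, it makes a second, uniform pick. Either way it reaches $2t$. The effective weights are therefore proportional to $(1,\phi_1,\phi_1)$ on block 1 and $(1,\phi_2)$ on block 2, where
$$\phi_1=\frac{1+3s}4<\phi_2=\frac{1+2s}3.$$

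Take
$$H_1=(1,1)^\top(1,1)+\mu I,\qquad H_2=(1,x)^\top(1,x)+\mu I,\qquad H_3=\mu I.$$
At $\mu=0$, the row-scaled determinant is $(x-1)(\phi_2x-\phi_1)$. It is negative for $\phi_1/\phi_2<x<1$ and stays negative for small $\mu>0$. Hence every $\alpha>0$ admits a divergent ridge regression problem with two parameters.

For $\alpha=1$, $\omega=\infty$, $x=31/32$ and $\mu=10^{-4}$, the row-scaled matrix satisfies
$$
\det\begin{pmatrix}13+18\mu&8+5x\\3+2x&3+2x^2+5\mu\end{pmatrix}<-\frac1{64}+153\mu<0.
$$

### 6.2 Identical client objectives

Let $N=M=3$ and $\omega=\infty$, and give every client the Hessian $H$ below. By Lemma D.1, we can put almost all effective weight on full clients in blocks 1 and 3, and on level-2 clients in block 2. The row-normalized $G$ is then arbitrarily close to $G_0$:
$$
H=\begin{pmatrix}31&-15&-15\\-15&11&5\\-15&5&11\end{pmatrix},\qquad
G_0=\begin{pmatrix}31&-15&-15\\-15&11&0\\-15&5&11\end{pmatrix}.
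$$
The eigenvalues of $H$ are $1,6,46$, while $\det G_0=-74$. Thus divergence does not require heterogeneous data.

### 6.3 Comparison with a different aggregation rule

Suppose the server fills each client's missing blocks from the version that client downloaded, and averages the completed models:
$$
W_{k+1}=\sum_i\beta^{(1)}_{i,k}\big[U_i(W_{r_i(k)})+(I-P_{\ell_i})W_{r_i(k)}\big].
$$
This is a buffered form of the gradient averaging considered by Ma et al., and the argument of Mishchenko et al. applies to it. For $0<\gamma<2/L$, every bracket is nonexpansive. A full client's bracket is a contraction and has weight at least $s(\tau)/C$. By criterion (6) below, this rule is stable for every $\kappa$, $M$, $\omega$ and schedule. The cost is that poorly covered blocks take smaller steps.

## 7. Conclusion

Buffered mask-aware aggregation has a finite critical condition number, which we determined for the best step size and for small steps. More local work, clipped weights under periodic schedules, or completion of the stale models restores stability.

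These are worst-case results for fixed masks and exact gradients. The constructions that attain the thresholds use many clients and long delays, and they do not predict the behavior of a particular neural network. We leave open the boundary cases, the exact threshold for the remaining pairs $(M,\omega)$, and Theorem 5.5(b) for non-periodic schedules.

## Appendix A. Contraction Bounds

Throughout the appendices, $h=(L+\mu)/2$. For nonzero vectors $x,y$, let $R(x,y)$ be the Householder reflection exchanging $x/\|x\|$ and $y/\|y\|$, or the identity if these coincide. It is symmetric with eigenvalues in $\{\pm1\}$.

### A.1 Basic estimates

To prove (2), replace $F_i$ by $F_i(P_{\ell_i}W^*+\cdot)$. The weights on each block sum to one, so this reduces the problem to $W^*=0$. Put $\zeta=\max_i\|g_i(0)\|$ and $\hat g_i=g_i-g_i(0)$.

Under Assumption 5.1, the gradient step of size $1/h$ is $q$-Lipschitz. Hence
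$$
\|g_i(x)-g_i(y)-hP_{\ell_i}(x-y)\|\le hq\|P_{\ell_i}(x-y)\|. \tag{3}
$$
For $\gamma\le2/L$, a local step is $\theta$-Lipschitz with $\theta=\max\{|1-\gamma\mu|,|1-\gamma L|\}\le1$. Therefore
$$
\|U_i(W)\|\le\theta^{\mathcal T}\|P_{\ell_i}W\|+\gamma\mathcal T\zeta, \tag{4}
$$
$$
U_i(W)=P_{\ell_i}W-\gamma\mathcal T\hat g_i(W)+O(\gamma^2\|W\|+\gamma\zeta), \tag{5}
$$
where the constants depend only on $L$ and $\mathcal T$.

Stability follows whenever some norm satisfies
$$
|W_{k+1}|\le\rho\max_i|W_{r_i(k)}|+c\zeta,\qquad 0<\rho<1. \tag{6}
$$
Indeed, induction gives $|W_k|\le\rho^{k/(\tau+1)}|W_0|+c\zeta/(1-\rho)$.

### A.2 Proof of Theorem 5.3(a)

Define $\varrho_m^2=q_M^2(1+q_M^2)^{m-1}$ and $|W|=\max_m\|P_mW\|/\varrho_m$. Then
$$q_M=\varrho_1\le\dots\le\varrho_M=1,\qquad 1+\sum_{n<m}\varrho_n^2=\varrho_m^2/q_M^2.$$

**Lemma A.1.** Let $W$ be a mask-aware average of sub-models $w_i$ with any positive weights $s_i$. If $\|w_i\|\le b\varrho_{\ell_i}$ for all $i$, then $|W|\le b/q_M$.

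**Proof.** The totals $\bar s_n=\sum_{i\in C^{(n)}}s_i$ are nonincreasing in $n$. Jensen's inequality gives
$$
\|P_mW\|^2\le\sum_{n\le m}\sum_{i\in C^{(n)}}\frac{s_i}{\bar s_n}\|w_i^{(n)}\|^2
\le\sum_i\frac{s_i}{\bar s_{\min(\ell_i,m)}}\|w_i\|^2.
$$
The last coefficients sum to at most one within each level $n<m$. They sum to exactly one over all levels at least $m$. Hence $\|P_mW\|^2\le b^2(\sum_{n<m}\varrho_n^2+1)=b^2\varrho_m^2/q_M^2$. ∎

At $\gamma=1/h$ we have $\theta=q$. By (4) and Lemma A.1,
$$
|W_{k+1}|\le\frac{q^{\mathcal T}}{q_M}\max_i|W_{r_i(k)}|+\frac{\gamma\mathcal T\zeta}{q_M^2}.
$$
So (1) is stable whenever $q^{\mathcal T}<q_M$. This proves Theorem 5.3(a) and the upper bound in Corollary 5.4. ∎

### A.3 Proof of Theorem 5.5(a)

Use $|W|=\max_n\|W^{(n)}\|$, so that $\|W\|\le\sqrt M|W|$. For $n\le\ell_i$ and small $\gamma$, (3) and (5) give
$$
\|U_i(W)^{(n)}\|\le\big(1-\gamma\mathcal Th(1-q\sqrt M)+O(\gamma^2)\big)|W|+O(\gamma\zeta).
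$$
Each block in (1) is a convex combination, so (6) holds. ∎

## Appendix B. The Period Map

For a periodic schedule, let $X_t=(W_{tD-\tau},\dots,W_{tD})$. Let $\iota W$ denote the state with all entries equal to $W$. If each $U_i(W)$ is replaced by $P_{\ell_i}W+v_i$ for constant vectors $v_i$, one period acts as
$$X\mapsto\Phi_0X+\Gamma v$$
for linear maps $\Phi_0$ and $\Gamma$.

**Lemma B.1.** There is a linear map $\pi$ with $\Phi_0^t\to\iota\pi$. The effective weights exist, and $\pi\Gamma v=\sum_iA_iv_i$.

**Proof.** On each coordinate, $\Phi_0^t$ is a stochastic matrix. Its entries give the distribution of the first nonpositive time reached by the backward walk.

Fix a full client $i$. By Assumption 5.2, a walk that always picks $i$ visits consecutive values of $r_i$. From every sufficiently late start, it therefore stops at the largest nonpositive value of $r_i$. So some power of the stochastic matrix has a positive column. By Doeblin's criterion, its powers converge to a matrix with identical rows.

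Now start from $X_0=0$. Then $W_{tD}^{(n)}$ is the expected sum of the $v_i^{(n)}$ picked along the walk from $tD$. Also,
$$\frac{X_t}t=\frac1t\sum_{u<t}\Phi_0^u\Gamma v\to\iota\pi\Gamma v.$$
This proves the remaining claims. ∎

**Lemma B.2.** Let $\Phi(\beta,\gamma)$ be a square matrix depending polynomially on $(\beta,\gamma)$, with $\beta$ in an affine space. Suppose that $\Phi(\beta,0)\iota=\iota$ for all $\beta$, and that $\Phi(\beta_0,0)^t\to\iota\pi$. Suppose also that $\pi\,\partial_\gamma\Phi(\beta_0,0)\,\iota$ has an eigenvalue with positive real part.

Then, for all $(\beta,\gamma)$ near $(\beta_0,0)$ with $\gamma>0$, the sequence $\Phi^t\iota W_0$ grows exponentially for every $W_0$ outside a proper subspace.

**Proof.** At $(\beta_0,0)$, the eigenvalue $1$ is semisimple with spectral projection $\iota\pi$. Nearby, the spectral projection $\Pi$ for the eigenvalues close to $1$ is analytic and has rank $N$.

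At $\gamma=0$, the range of $\Pi$ is the range of $\iota$, so $(\Phi-I)\Pi=0$. Thus $E=(\Phi-I)\Pi/\gamma$ extends analytically to $\gamma=0$. Differentiating and using $E=\Pi E$ gives
$$E(\beta_0,0)=\iota\,(\pi\,\partial_\gamma\Phi\,\iota)\,\pi.$$
By continuity, $E$ has an eigenvalue $\xi$ with $\operatorname{Re}\xi>0$ throughout a neighborhood. So $\Phi$ has the eigenvalue $1+\gamma\xi$ on the range of $\Pi$, and its modulus exceeds one.

Finally, $\Pi\iota$ is close to $\iota$, so it maps onto the range of $\Pi$. The vectors $W_0$ for which $\iota W_0$ has no unstable component therefore form a proper subspace. ∎

**Lemma B.3.** A quadratic instance with a periodic schedule and $\det G<0$ diverges for all small $\gamma$.

**Proof.** By (5) and Lemma B.1, its period map satisfies $\pi\,\partial_\gamma\Phi\,\iota=-\mathcal TG$ at $\gamma=0$. A real matrix with negative determinant has a negative eigenvalue. Apply Lemma B.2 with $\beta$ fixed. ∎

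## Appendix C. Divergence for Every Step Size

### Step 1: An expanding overwrite program

Take one coordinate per block. Consider symmetric matrices $S_1,\dots,S_M$ on $\mathbb R^M$, and symmetric matrices $\tilde S_n$ on the first $n$ coordinates for $n<M$.

A register initially holds $z$. It is updated in stages $m=1,\dots,M$, and $V_m$ denotes its content after stage $m$. Stage $m$ runs these jobs:

1. Overwrite the whole register with $S_mz$.
2. For $n=m-1,\dots,1$, overwrite the first $n$ coordinates with $\tilde S_nP_nV_n$.

Put $x_n=(S_nz)_n$ and $u_n=(\tilde S_nP_nV_n)_n$. Then
$$
P_nV_n=(u_1,\dots,u_{n-1},x_n),\qquad \Psi z:=V_M=(u_1,\dots,u_{M-1},x_M). \tag{7}
$$

**Lemma C.1.** Let $b>0$, $|a|+b\le1$ and $p:=b/(1-a)>q_M$. There are program matrices with eigenvalues in $\{a-b,a+b\}$ for which $\Psi$ has an eigenvalue $\lambda>1$.

**Proof.** Put $c=|a|$ and $Z_n=\sum_{j<n}z_j^2$. For $\lambda\ge1$, define $z_M=b/(\lambda-a)$, and define $z_1,\dots,z_{M-1}$ successively by
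$$
\lambda z_n=c(cz_n+b)+b\sqrt{\lambda^2Z_n+(cz_n+b)^2}. \tag{8}
$$
As a function of $z_n\ge0$, the right side is nondecreasing and has Lipschitz constant at most $c(c+b)<1$. So there is a unique positive solution, and it is continuous in $\lambda$. Since $z_n\le b\sqrt{Z_n}+(cz_n+b)/\lambda$, induction shows that $z\to0$ as $\lambda\to\infty$.

We claim that $\|z\|>1$ at $\lambda=1$. Suppose not. Then $y_n:=\sqrt{Z_n+p^2}\le\|z\|\le1$ for all $n$. Note that $p\le1$ and $b\ge(1-c)p$.

Put $\delta=c(1-y_n)$ and substitute the trial value $py_n$ for $z_n$ on the right of (8). Then $cz_n+b\ge p(1-\delta)$, and the square root is at least $y_n-\delta$ by the triangle inequality. The right side is therefore at least
$$cp(1-\delta)+(1-c)p(y_n-\delta)=py_n.$$
It follows that the true solution satisfies $z_n\ge py_n$, so $y_{n+1}^2\ge(1+p^2)y_n^2$. Then $\|z\|^2=y_M^2\ge p^2(1+p^2)^{M-1}>1$, a contradiction.

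By continuity, some $\lambda>1$ gives $\|z\|=1$. Choose $\epsilon\in\{\pm1\}$ with $a=\epsilon c$. Set $S_M=aI+bR(z,e_M)$, and successively for $n<M$ set
$$
S_n=aI+bR(z,\epsilon e_n),\qquad \tilde S_n=aI+bR(P_nV_n,e_n).
$$
Then $x_M=az_M+b=\lambda z_M$. For $n<M$, we have $x_n=\epsilon(cz_n+b)$ and $u_n=ax_n+b\|P_nV_n\|$. Induction using (7) and (8) gives $u_n=\lambda z_n$. Hence $\Psi z=\lambda z$. ∎

Write $\Psi(\gamma)$ for the program whose matrices are $(I-\gamma H)^{\mathcal T}$ for fixed Hessians $H$.

**Lemma C.2.** If $q>q_M$, there are Hessians with spectrum in $[\mu,L]$ for which $\Psi'(0)$ has a positive eigenvalue.

**Proof.** For $\lambda\ge0$, define $z$ by
$$(\lambda+1)z_M=q,\qquad(\lambda+2)z_n=q\Big(1+\sqrt{Z_n+z_n^2}\Big)\quad(n<M).$$
As before, $z$ is positive, continuous in $\lambda$, and tends to zero.

Suppose $\|z\|\le1$ at $\lambda=0$, and put $y_n=\sqrt{Z_n+q^2}\le1$. At the trial value $z_n=qy_n$, the square root is at least $y_n-q(1-y_n)\ge2y_n-1$. Hence $z_n\ge qy_n$, which gives the same contradiction. So $\|z\|=1$ for some $\lambda>0$.

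Use the Hessian $h(I-qR(z,e_n))$ for $S_n$, and $h(I-qR(P_nz,e_n))$ for $\tilde S_n$. At $\gamma=0$, every $V_n$ equals $z$. Differentiating (7) gives
$$u_n'=\mathcal Th\,(q+q\|P_nz\|-2z_n),\qquad x_M'=\mathcal Th\,(q-z_M).$$
Thus $\Psi'(0)z=\mathcal Th\lambda z$. ∎

### Step 2: Simulating the program with the buffer

Number the $Q=M(M+1)/2$ jobs in order. Job $j$ reads the register as it stood after job $v_j<j$, where $v_j=0$ means the initial value.

Assign job $j$ to a group of $K^j$ identical clients with that job's level and Hessian. Outside the sub-model, extend the Hessian by $hI$. With period $D>Q$, group $j$ downloads version $tD+v_j$ and uploads in round $tD+j-1$. Assumption 5.2 holds.

We use the state
$$X_t=(W_{tD},\,W_{(t-1)D},\dots,W_{(t-1)D+Q-1}),$$
whose dimension does not depend on $K$ or $D$. Then $X_0=\iota W_0$ and $X_{t+1}=\Phi(\beta,\gamma)X_t$. Here $\beta$ lists each group's total normalized weight on each block, in rounds $0,\dots,Q-2$ and $D-1$ of the period. The matrix $\Phi$ is polynomial, and $\Phi(\beta,0)\iota=\iota$ whenever the weights on each block sum to one.

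In round $j-1$, groups $1,\dots,j$ have staleness at most $Q$, and the others have staleness at least $D-Q$. Group 1 covers every block. In round $D-1$, all stalenesses lie in $[D-Q,D-1]$.

Let $D\to\infty$ and then $K\to\infty$. Since $\omega=\infty$, the list $\beta$ converges to the list $\beta_0$ that puts all weight on the last covering group to have uploaded in the current period. These weights execute the program exactly. If $\pi X$ denotes the first entry of $X$, then
$$
\pi\Phi(\beta_0,\gamma)=\Psi(\gamma)\pi,\qquad\Phi(\beta_0,0)=\iota\pi. \tag{9}
$$
The schedule and the weights do not depend on the Hessians.

### Step 3: Proof of Theorem 5.3(b)

Fix $\gamma_0\in(0,2/L]$. Apply Lemma C.1 with $a=1-\gamma_0h$ and $b=\gamma_0hq$, so that $p=q$. Its matrices have the form $I-\gamma_0H$ with $\mu I\preceq H\preceq LI$. By (9), $\pi\Phi(\beta_0,\gamma_0)^t\iota z=\lambda^tz$.

Choose a circle about zero, with radius in $(1,\lambda)$, that avoids the spectrum of $\Phi(\beta_0,\gamma_0)$. The spectral projection for its exterior does not annihilate $\iota z$. This persists near $(\beta_0,\gamma_0)$, so these Hessians give divergence throughout a neighborhood.

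For $\gamma_0=0$, Lemmas C.2 and B.2, together with (9), give such a neighborhood for positive $\gamma$.

By compactness, finitely many choices of Hessians cover all $\gamma\in(0,2/L]$, on a common neighborhood of $\beta_0$. Take their direct sum, giving each block one coordinate from each choice. Choose $K$ and $D$ so that $\beta$ lies in the common neighborhood. The summands evolve independently, and for each $\gamma$ at least one diverges. ∎

### Step 4: The lower bound in Corollary 5.4

If $\mathcal T$ is below the stated bound, then $\vartheta:=(1-2/\kappa)^{\mathcal T}>2q_M/(1+q_M)$. In particular $q>\vartheta>q_M$, so Lemma C.2 applies.

To repeat Step 3, it suffices to find, for each $\gamma_0>0$, two values $a\pm b\in[0,1)$ of $(1-\gamma_0x)^{\mathcal T}$, $x\in[\mu,L]$, such that
$$
\frac{1+p}{1-p}=\frac{1-(a-b)}{1-(a+b)}\ge\frac1{1-\vartheta}.
$$
Indeed, the last quantity exceeds $(1+q_M)/(1-q_M)$, so $p>q_M$.

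For $\gamma_0\in[1/L,2/L]$, take the values $0$ and $\vartheta$.

For $\gamma_0\le1/L$, take the values at $x=L$ and $x=\mu$. The ratio is then $f(\gamma_0L)/f(\gamma_0\mu)$, where $f(t)=1-(1-t)^{\mathcal T}$. The function
$$\frac{tf'(t)}{f(t)}=\frac{\mathcal T}{\sum_{j=0}^{\mathcal T-1}(1-t)^{-j}}$$
is nonincreasing, so the ratio is nonincreasing in $\gamma_0$. It is therefore at least $f(1)/f(1/\kappa)\ge1/(1-\vartheta)$.

Finally, the defining equation gives $1/M<q_M^2<2\ln M/M$ for large $M$. Hence $\ln(1/q_M)\sim\frac12\ln M$. Both denominators in the corollary are asymptotic to $2/\kappa$. ∎

## Appendix D. Small Step Sizes

### Step 1: Proof of Theorem 5.5(b)

At every step of the walk, two covering clients have selection probabilities within a factor $\omega$. With $\nu_n=\max_ia_{i,n}>0$, it follows that $a_{i,n}/\nu_n\in[1/\omega,1]$ for $i\in C^{(n)}$. Let $\Sigma_i$ multiply block $n$ by this ratio, and define
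$$\langle x,y\rangle_\nu=\sum_n\langle x^{(n)},y^{(n)}\rangle/\nu_n.$$

For $y$ in the range of $P_{\ell_i}$, we have $\|\Sigma_iy\|^2+\|y\|^2/\omega\le(1+1/\omega)\langle\Sigma_iy,y\rangle$. The AM–GM inequality then gives Kantorovich's inequality
$$\langle\Sigma_iy,y\rangle\ge\frac{2\sqrt\omega}{1+\omega}\|\Sigma_iy\|\|y\|.$$
Put $y_i=P_{\ell_i}z$. By (3) and the presence of a full client,
$$
\Big\langle z,\sum_iA_i\hat g_i(z)\Big\rangle_\nu
\ge h\sum_i\big(\langle\Sigma_iy_i,y_i\rangle-q\|\Sigma_iy_i\|\|y_i\|\big)
\ge\frac h\omega\Big(\frac{2\sqrt\omega}{1+\omega}-q\Big)\|z\|^2. \tag{10}
$$

In the notation of Appendix B, write $z=\pi X_t$ and $\eta=X_t-\iota z$. Choose a norm $|\cdot|$ on $\ker\pi$ in which $\Phi_0$ contracts by a factor $\rho<1$. Constants below may depend on the schedule.

Every model used during the next period is within $O(|\eta|+\gamma\|z\|+\gamma\zeta)$ of $z$. By (5),
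$$
X_{t+1}=\Phi_0X_t-\gamma\mathcal T\,\Gamma(\hat g_i(z))_i+O(\gamma|\eta|+\gamma^2\|z\|+\gamma\zeta).
$$
Apply $\pi$ and $I-\iota\pi$, and use Lemma B.1 and (10). For some $c>0$ and all small $\gamma$, the new components satisfy
$$
\|z'\|_\nu\le(1-2c\gamma)\|z\|_\nu+O(\gamma)(|\eta|+\zeta),\qquad
|\eta'|\le\rho|\eta|+O(\gamma)(\|z\|_\nu+|\eta|+\zeta).
$$
Thus $V=\|z\|_\nu+\sqrt\gamma\,|\eta|$ satisfies $V'\le(1-c\gamma)V+O(\gamma\zeta)$ for small $\gamma$. Iterating proves (2). ∎

### Step 2: Prescribing the effective weights

**Lemma D.1.** Fix finitely many client types, with levels $\ell_i$ and targets $\sigma_{i,n}\in\{1,1/\omega\}$ for $n\le\ell_i$. Suppose that each block has a type with target $1$. For every $\varepsilon>0$, there are a population of copies of these types and auxiliary clients, and a periodic schedule, with the following property. On each block $n$, the share of effective weight held by type $i$ is within $\varepsilon$ of
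$$\sigma_{i,n}\Big/\sum_{j:\,\ell_j\ge n}\sigma_{j,n}.$$

**Proof.** Fix an integer $d$, let $K$ be large, and put $D=dK^{2M}$. Asymptotic constants may depend on $d$ but not on $K$.

*Windows.* For round $k$, let $y\in\{1,\dots,D\}$ be its distance to the next larger multiple of $D$. Window $n$ consists of the rounds with $dK^{2n-1}<y\le dK^{2n+1}$, except that window 1 extends down to $y=1$.

*Copies.* Take $K^{2M}$ copies of each type. In window $n$, types with $n\le\ell_i$ and $\sigma_{i,n}=1$ report every round with staleness zero. The other types download at each multiple $r$ of $d$ and upload in round $r+d-1$. All these stalenesses are below $2d$. In the second mode they are at least $d-1$, except in the first $d$ rounds of the window.

*Auxiliary clients.* For each $n<M$, add $\lceil K^{2M-2n}/s(D)\rceil$ clients of level $n$. They download at $tD$ and upload in round $tD+D-1$. Their staleness lies in $[D-1,2D-2]$, so their total unnormalized weight is always $\Theta(K^{2M-2n})$.

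Call a step of the block-$n$ walk *good* if it uses a round of window $n$ other than the first $d$. We show that the long-run fraction of good steps tends to one as $K\to\infty$.

For $n<M$, each step picks an auxiliary client with probability $\Theta(K^{-2n})$. The walk then lands on a multiple of $D$ and regenerates. A regeneration cycle therefore has $\Theta(K^{2n})$ expected steps.

Every other step moves back by between $1$ and $2d$ rounds. So step $u$ of a cycle is good whenever $dK^{2n-1}<u\le K^{2n+1}/4$. The expected number of remaining steps is
$$O(K^{2n-1})+O(K^{2n}e^{-\Omega(K)})=o(K^{2n}),$$
and the renewal-reward theorem gives the claim.

For $n=M$, each period contains $\Omega(K^{2M})$ steps, of which at most $dK^{2M-1}+d$ are not good.

At a good step, type $i$ is picked with probability $s_i/\sum_js_j+o(1)$, where the sum is over covering types. Here $s_i=1$ if $\sigma_{i,n}=1$, and $s_i\in[1/\omega,s(d-1)]$ otherwise. Since $s(d-1)\to1/\omega$, it suffices to choose $d$ large and then $K$ large. ∎

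### Step 3: Proof of Theorem 5.5(c)

Take one coordinate per block, and let $j$ attain the minimum defining $\chi(M,\omega)$. For each $j$-subset $J\subset\{1,\dots,M\}$, let $\sigma_J$ equal $1$ on $J$ and $1/\omega$ elsewhere. Introduce a full type with target $\sigma_J$ and Hessian
$$H_J=h\big(I-qR(\mathbf 1,\sigma_J)\big).$$
Give the auxiliary clients the Hessian $hI$.

By Lemma D.1, the row-normalized $G$ can be made arbitrarily close to a positive multiple of
$$G_0=\sum_J\operatorname{diag}(\sigma_J)H_J.$$
This matrix commutes with all coordinate permutations. It therefore acts as a scalar $\lambda_1$ on $\mathbf 1$ and as a scalar $\lambda_2$ on $\mathbf 1^\perp$. Since $q>\chi(M,\omega)$,
$$
M\lambda_1=\mathbf 1^\top G_0\mathbf 1=h\sum_J\big(\langle\sigma_J,\mathbf 1\rangle-q\sqrt M\|\sigma_J\|\big)<0.
$$
The trace of $G_0$ is positive, so $\lambda_2>0$ and $\det G_0=\lambda_1\lambda_2^{M-1}<0$. A sufficiently close approximation has $\det G<0$, and Lemma B.3 gives divergence for all small $\gamma$. ∎
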